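# Block-missing data with unknown, dependent outages: An unbiased stochastic gradient approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huynh, Ma, and Strand gave an unbiased stochastic gradient for consistent linear systems whose blocks of entries go missing independently with a known probability. We extend this to unknown outage laws in which blocks fail together. The odds of losing a block may depend on its own hidden value, on the right-hand side, and on the status and observed values of nearby blocks. The missing rate may be high, no complete row is needed, and the matrix has no assumed distribution. We construct an unbiased gradient of a convex objective whose minimizers all solve the system, and obtain a streaming method with squared error $O(1/k)$. From a single incomplete matrix with $m$ rows and $N$ blocks, a convex program attains squared error $\tilde O(N^2/m)$. The constant grows exponentially with the size of the dependence window. Lower bounds show that this growth and the exponent of $N$ are both necessary.

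## I. Introduction

Sensors rarely fail at a known rate, one reading at a time. Outages come in bursts, extreme values are lost more often than ordinary ones, and a device may react to what it last transmitted. Deleting incomplete rows is no remedy, since a long row is almost never complete.

Ma and Needell [2] corrected stochastic gradient descent (SGD) for independently missing entries, and Huynh, Ma, and Strand [1] did so for independently missing tuples. Sportisse et al. [3] allowed unequal probabilities and obtained a $1/k$ rate by averaging. Ma, Needell, and Xue [4] treated tensor systems. Genans and Scornet [5] reduce the bias for general losses by extrapolating in the level of missingness. Minimax rates for data missing completely at random are studied in [6], [7]. These guarantees do not cover outages driven by the lost values themselves.

For such outages, Li et al. [8] identify a self-censoring model with dependent masks. They assume a completeness condition, and their estimators are built on complete rows. Caramanis, Kalavasis, and Kouridakis [9] let a fraction of the masks depend arbitrarily on the data. They show that regression below an error floor then needs exponentially many rows.

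In this paper, we show that unknown, value-dependent and mutually dependent outages can be handled at polynomial cost, provided that the dependence is local. We know of no earlier guarantee of this kind. We prove unbiasedness first, then two convergence results, and then two lower bounds.

## II. Background

### A. Stochastic Gradient Descent

Let $Ax_\star=y$ with $A\in\mathbb R^{m\times n}$ of full column rank. Put
$$F(x)=\tfrac1{2m}\|Ax-y\|^2,\qquad H=\tfrac1mA^TA,\qquad \mu=\lambda_{\min}(H).$$
SGD follows random directions with mean $\nabla F(x)=H(x-x_\star)$. For saddle point problems, the extragradient variant evaluates the direction again after a trial step. Like Mishchenko et al. [10], we use the same sample for both evaluations.

### B. SGD for Missing Data

Split each row into $N=n/\ell$ tuples of length $\ell$. In [1], each tuple is kept independently with a known probability $p$. The update is
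$$h_\ell(x)=\tfrac1{p^2}\tilde A_i^T(\tilde A_ix-py_i)-\tfrac{1-p}{p^2}(L\odot\tilde A_i^T\tilde A_i)x,$$
where $\tilde A$ is the zero-filled matrix and $L$ has diagonal blocks of ones. The main theorem of [1] is $\mathbb E h_\ell=\nabla F$.

If tuples have norm at most one and iterates have norm at most $B$, the resulting squared error is $O(N^2B^2\log k/(p^3\mu^2k))$. That argument needs a fresh mask at every step, as noted in [3] for the method of [2].

For unknown value-dependent masks, no function of a masked row can have mean $\nabla F$. To see this, take $y=0$ and compare two systems:

- $A=(1,1,2)^T$, where the values $1,2$ are seen with probabilities $1/4,1/2$;
- $A=(1,2,2)^T$, where they are seen with probabilities $1/2,1/4$.

A random masked row has the same law in both, but the gradients are $2x$ and $3x$. We therefore enlarge the objective by auxiliary variables. These need not be identifiable, a situation studied in general by Bennett et al. [11].

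## III. Main method

Write a generic row as $a=(a_1,\dots,a_N)$ with $a_j\in\mathbb R^\ell$, and write $y$ for its right-hand side. Scale the system so that $\|a_j\|\le1$, which gives $\mu\le1$. Let $\|x_\star\|\le B$. The mask is the known set $S\subseteq[N]$ of observed tuples. We abbreviate $S\setminus\{j\}$ and $S\cup\{j\}$ to $S-j$ and $S+j$.

**Definition 3.1 (local tuple missingness).** Fix a known graph on $[N]$ whose closed neighborhoods $\Gamma_j$, called *windows*, have size at most $d$. Rows are masked independently, each with its own law $\pi>0$. In every row, the odds of losing tuple $j$ satisfy
$$o_j(S):=\frac{\pi(S-j)}{\pi(S)}=\langle\omega_j,\phi_j(S)\rangle\qquad(j\in S).$$
The feature $\phi_j(S)\in\mathbb R^r$ has norm at most one. It is a known function of $y$, of $S\cap\Gamma_j$, and of the tuples in $S\cap\Gamma_j$, including any status labels delivered with them. The vectors $\omega_j$ are common to all rows, are **unknown**, and satisfy $\|\omega_j\|\le W$.

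The model of [1] with $p<1$ is the case $d=r=1$, $\phi_j=1$, $\omega_j=(1-p)/p$. Section V gives other examples. We do not assume small odds or weak dependence.

Below, $C$ denotes a quantity at most $(2+W)^{c_0d}$, with $c_0$ absolute, that may change between lines. Unmarked matrix norms are operator norms.

### A. Main Result

Extend the features by setting $\hat\phi_j(S)=(\phi_j(S),0)$ for $j\in S$ and $\hat\phi_j(S)=(0,-1)$ otherwise. Put $\hat\omega_j=(\omega_j,1)$. Then
$$\epsilon_j(S):=\langle\hat\omega_j,\hat\phi_j(S)\rangle=\begin{cases}o_j(S),&j\in S,\\-1,&j\notin S.\end{cases}$$

Let $\mathcal F$ be the family of all subsets of windows. For $V=\{v_1<\dots<v_t\}\in\mathcal F$, define
$$\Phi_V(S)=\hat\phi_{v_1}(S)\otimes\hat\phi_{v_2}(S-v_1)\otimes\cdots\otimes\hat\phi_{v_t}(S-v_1-\dots-v_{t-1}),$$
and $w_V=\hat\omega_{v_1}\otimes\cdots\otimes\hat\omega_{v_t}$, with $\Phi_\emptyset=w_\emptyset=1$. Stack these into vectors $\Phi(S)$ and $w$. Put $\psi_j(S)=1_{j\in S}\,a_j\otimes\phi_j(S)$, and let $T(S)$ be the matrix whose $j$th block row is
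$$\begin{pmatrix}1_{j\in S}\,a_j\,\Phi(S)^T\\ \psi_j(S)\,\Phi(S-j)^T\end{pmatrix}.$$

Our variable is $\theta=(x_j,z_j)_{j\le N}$, with $x_j\in\mathbb R^\ell$ and $z_j\in\mathbb R^{\ell r}$. Define
$$M(\theta)=\Big(\sum_{j\in S}\langle a_j,x_j\rangle-y\Big)T(S)+\sum_{j\in S}\langle z_j,\psi_j(S)\rangle\,T(S-j).\tag{1}$$
The second sum deletes an observed tuple and uses it as a stand-in for a missing one.

The matrix $M(\theta)$ is computed from one masked row without knowing any $\omega_j$. It is affine in $\theta$, and we call its linear part $J$. For the analysis only, define $\Omega x=(x_j,\,x_j\otimes\omega_j)_{j\le N}$ and $\theta_\star=\Omega x_\star$.

**Theorem 3.1.** *Assume Definition 3.1. For every row, and every $\theta=(x,z)$, expectation over the mask gives*
$$\mathbb E\,M(\theta_\star)=0,\qquad \Omega^T\,\mathbb E[M(\theta)]\,w=a\,(\langle a,x\rangle-y).\tag{2}$$
*Let $\bar M(\theta)$ be the mean over both the mask and a uniform row, and put $F_+(\theta)=\frac12\|\bar M(\theta)\|_F^2$. Then $F_+$ is a convex quadratic with minimum zero, and*
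$$\Omega^T\bar M(\theta)w=\nabla F(x),\qquad \|x-x_\star\|^2\le CN\mu^{-2}F_+(\theta).$$
*If $J'$ comes from a second, independent masked row, then $h(\theta)=J'^*M(\theta)$ satisfies*
$$\mathbb E\,h(\theta)=\nabla F_+(\theta).$$

The first step of the proof is a finite version of the Georgii–Nguyen–Zessin identity [12], which also underlies Takacs–Fiksel estimation for Gibbs processes [13].

*Proof.* For functions of the mask, set
$$\partial_jg(S)=g(S+j)-g(S),\qquad G_jf(S)=\epsilon_j(S)f(S-j).$$
Since $\pi(S)o_j(S)=\pi(S-j)$ for $j\in S$,
$$\mathbb E[(G_jf)g]=\sum_{S\not\ni j}\pi(S)f(S)\big(g(S+j)-g(S)\big)=\mathbb E[f\,\partial_jg].\tag{3}$$

Substituting $\theta=\Omega x$ in (1) gives
$$M(\Omega x)=(\langle a,x\rangle-y)\,T+\sum_j\langle a_j,x_j\rangle\,G_jT.\tag{4}$$
Each $G_jT$ has mean zero, by (3) with $g=1$. This proves the first part of (2).

For the second part, put
$$e_V=\langle w_V,\Phi_V\rangle=G_{v_1}\cdots G_{v_t}1,\qquad \rho=\langle w,\Phi\rangle=\sum_{V\in\mathcal F}e_V.$$
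By (3), $\mathbb E[e_Vg]=\mathbb E[\partial_Vg]$, where $\partial_V=\prod_{v\in V}\partial_v$. Call $g$ *local* if it depends only on $S\cap\Gamma_j$ for some $j$. In that case $\partial_Vg=0$ unless $V\subseteq\Gamma_j$, so
$$\mathbb E[\rho g]=\mathbb E\Big[\prod_{v\in\Gamma_j}(I+\partial_v)\,g\Big]=\mathbb E\,g(S\cup\Gamma_j)=g([N]).$$
Thus weighting by $\rho$ makes every window appear fully observed.

Block $b$ of $\Omega^TT(S)w$ equals $a_b\rho_b(S)$, where
$$\rho_b(S)=1_{b\in S}\big(\rho(S)+o_b(S)\rho(S-b)\big)=(\rho+G_b\rho)(S).$$
If $g$ is local, so is $S\mapsto g(S+b)$. Hence (3) gives
$$\mathbb E[\rho_bg]=\mathbb E[\rho(S)g(S+b)]=g([N]).\tag{5}$$

Apply (5) to $g=1$ and $g=1_{j\in S}$. The first term of (1) then contributes $a_b(\langle a,x\rangle-y)$ to block $b$.

For the second term, let $f_j=\langle z_j,\psi_j\rangle$. The same change of variables as in (3) gives
$$\mathbb E[f_j(S)\rho_b(S-j)]=\mathbb E[\rho_bg_j],\qquad g_j(S)=1_{j\notin S}\,\frac{f_j(S+j)}{o_j(S+j)}.$$
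The function $g_j$ is local and vanishes at $[N]$. By (5), the second term contributes zero for every $z$. This proves (2).

Averaging over rows gives $\bar M(\theta_\star)=0$ and $\Omega^T\bar M(\theta)w=\nabla F(x)$. The distance bound follows from $\|\Omega\|\le C$, $\|w\|^2\le CN$ and $\|\nabla F(x)\|\ge\mu\|x-x_\star\|$. Finally, independence gives $\mathbb Eh=(\mathbb EJ)^*\bar M(\theta)=\nabla F_+(\theta)$. ∎

### B. Convergence

We first consider a stream of independent uniform rows with fresh masks. A dual matrix $U$ lets us use one row per step. With $\zeta=(\theta,U)$ and $\zeta_0=0$, set
$$g_t(\zeta)=(J_t^*U,\,-M_t(\theta)),\qquad \zeta_{t+1}=\zeta_t-\alpha\,g_t\big(\zeta_t-\alpha g_t(\zeta_t)\big).$$

**Corollary 3.1.** *Let $k\ge CN$, $\alpha=1/(N\sqrt k)$, and $\bar x_k=\frac1k\sum_{t<k}x_t$. Then*
$$\mathbb E\|\bar x_k-x_\star\|^2\le\frac{CN^3B^2}{\mu^2k}.$$

No projection is used, and the step size does not involve $\mu$.

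Next suppose that each row is masked only once. Let $\Psi=(1_{j\in S}a_j,\psi_j)_{j\le N}$ and $R(\theta)=\langle\theta,\Psi\rangle-y$. Define
$$\hat M=\tfrac1m\sum_iM_i,\qquad \hat P=I+\tfrac1m\sum_i\Psi_i\Psi_i^T,\qquad \hat Q=I+\tfrac1m\sum_i\Phi_i\Phi_i^T.$$
Let $\hat\theta=(\hat x,\hat z)$ solve the convex program
$$\min_\theta\ \|\hat P^{-1/2}\hat M(\theta)\hat Q^{-1/2}\|\quad\text{subject to}\quad\|\theta\|^2+\tfrac1m\sum_iR_i(\theta)^2\le C_1B^2.\tag{6}$$
Take $\hat\theta=0$ if it is infeasible. For fixed $d$, this is a semidefinite program of polynomial size.

**Theorem 3.2.** *For a suitable $C_1\le C$ depending only on $d$ and $W$, with probability at least $0.9$ over the single mask,*
$$\|\hat x-x_\star\|^2\le\frac{CN^2B^2\log(2nr)}{\mu^2m}.$$

Both results rest on the following moment bounds.

**Lemma 3.1.** *The following hold for every row.*

1. *We have $\|\Psi\|^2,\|\Phi\|^2\le CN$ and*
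$$M(\theta)=R(\theta)(\Psi\Phi^T+E)+\mathcal N(z),$$
*where $\mathcal N$ is linear, $\|E\|_F^2,\|Ew\|^2\le CN$, and $\|\mathcal N(z)\|_F^2\le CN\|z\|^2$.*

2. *If $X=\sum_{V\in\mathcal F}c_Ve_V$ and $Y$ is $\langle v,\Psi\rangle$ or $\langle v,\Phi\rangle$, then*
$$\mathbb E[X^2Y^2]\le C\|c\|^2(\mathbb EY^2+\|v\|^2).$$
*In particular, $\mathbb EX^2\le C\|c\|^2$.*

*Proof.* We have $|\mathcal F|\le2^dN$, and at most $C$ members of $\mathcal F$ come within graph distance five of a given vertex. The vector $\Phi_V$ has norm at most one. It depends only on $S\cap\Gamma(V)$, where $\Gamma(V)=\bigcup_{v\in V}\Gamma_v$ has diameter at most four.

For part 1, take
$$E=T-\Psi\Phi^T,\qquad \mathcal N(z)=\sum_b\langle z_b,\psi_b(S)\rangle\big(T(S-b)-T(S)\big).$$
Block $(j,V)$ of $E$ has norm at most two and vanishes unless $j\in\Gamma(V)$. This gives both bounds on $E$. Block $(j,V)$ of $\mathcal N(z)$ has squared norm at most $C\sum_{b\in\Gamma_j\cup\Gamma(V)}\|z_b\|^2$. Each $b$ occurs in at most $CN$ of these sums.

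For part 2, the term $V=\emptyset$ can be split off. Call nonempty $V,V'$ *far* if their distance exceeds four. Since $|e_V|\le C$, pairs that are not far contribute at most $C\|c\|^2\mathbb EY^2$ to $\mathbb E[X^2Y^2]$.

For a far pair, $e_Ve_{V'}$ is obtained by applying to $1$ the operators $G_v$, $v\in V\cup V'$. Also, $Y$ is a sum over the blocks of $v$, and no summand depends on both $S\cap V$ and $S\cap V'$. Therefore
$$\mathbb E[e_Ve_{V'}Y^2]=\mathbb E[\partial_V\partial_{V'}(Y^2)]=2\,\mathbb E[\partial_VY\,\partial_{V'}Y].$$
Each $\partial_VY$ involves at most $C$ blocks of $v$, and each block is involved at most $C$ times. Hence $\sum_{V\ne\emptyset}(\partial_VY)^2\le C\|v\|^2$. By Cauchy–Schwarz, far pairs contribute at most $C\|c\|^2\|v\|^2$. The last claim is the case $Y=\Phi_\emptyset=1$. ∎

Part 2 applies to $\rho$, with $\|c\|^2\le CN$. It also applies to $R(\theta_\star)=\sum_j\langle a_j,x_{\star,j}\rangle\epsilon_j$, with $\|c\|\le B$. Let $\mathcal B$ be the linear map $\delta\mapsto(J\delta)w$. Part 1 gives
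$$\mathcal B=\rho\,\Psi\Psi^T+\mathcal B',\qquad\|\mathcal B'\|\le CN.\tag{7}$$
Consequently,
$$\mathbb E\|M(\theta_\star)\|_F^2\le CN^2B^2,\qquad\|J\|^2\le CN^3,\qquad\mathbb E\|\mathcal B\|^2\le CN^3.\tag{8}$$
Here $J$ is viewed as a map into matrices with the Frobenius norm. We use that norm for $U$ as well.

*Proof of Corollary 3.1.* Put $\zeta_\star=(\theta_\star,0)$, $\delta_t=\zeta_t-\zeta_\star$, $\gamma_t=g_t(\zeta_t)$ and $\beta_t=g_t(\zeta_\star)$. The linear part $K_t$ of $g_t$ is skew-symmetric. By (8), $\alpha\|K_t\|\le1/2$.

We have $\gamma_t=\beta_t+K_t\delta_t$ and $\delta_{t+1}=\delta_t-\alpha\gamma_t+\alpha^2K_t\gamma_t$. Expanding the square,
$$\begin{aligned}\|\delta_{t+1}\|^2&=\|\delta_t\|^2-2\alpha\langle\delta_t,\beta_t\rangle-\alpha^2\|\gamma_t\|^2+2\alpha^2\langle\beta_t,\gamma_t\rangle+\alpha^4\|K_t\gamma_t\|^2\\&\le\|\delta_t\|^2-2\alpha\langle\delta_t,\beta_t\rangle-\tfrac{\alpha^2}4\|\gamma_t\|^2+2\alpha^2\|\beta_t\|^2.\end{aligned}$$
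By (2), $\beta_t$ has mean zero given the past. Summing and using (8),
$$\mathbb E\|\delta_k\|^2+\tfrac{\alpha^2}4\sum_{t<k}\mathbb E\|\gamma_t\|^2\le CB^2.\tag{9}$$

Set $Y_t=M_t(\theta_t)-\alpha J_tJ_t^*U_t$. Then $U_k=\alpha\sum_{t<k}Y_t$ and $\|Y_t\|_F\le\frac32\|\gamma_t\|$. Let $\Lambda Y=\Omega^TYw$, so that $\|\Lambda\|^2\le CN$. Writing $\mathbb E_t$ for expectation given the past, Theorem 3.1 yields
$$\nabla F(\bar x_k)=\frac{\Lambda U_k}{\alpha k}-\frac1k\sum_t\Lambda(Y_t-\mathbb E_tY_t)+\frac\alpha k\sum_t\mathbb E_t[\Omega^T\mathcal B_tJ_t^*U_t].$$

By (9) and martingale orthogonality, the first two terms have mean square at most $CNB^2/(\alpha k)^2=CN^3B^2/k$. By Cauchy–Schwarz and (8), the third has mean square at most
$$\frac{CN^3\alpha^2}k\sum_t\mathbb E\|\gamma_t\|^2\le\frac{CN^3B^2}k.$$
Dividing by $\mu^2$ completes the proof. ∎

For Theorem 3.2 we use the matrix Bernstein inequality.

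**Theorem 3.3** ([14], Theorem 1.6). *Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le b$. Suppose $\|\sum\mathbb EZ_iZ_i^T\|$ and $\|\sum\mathbb EZ_i^TZ_i\|$ are at most $\sigma^2$. Then*
$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

*Proof of Theorem 3.2.* Put $\kappa=\log(2nr)$. The logarithm of every matrix dimension is at most $C\kappa$. We may assume $m\ge CN^2\kappa$, since otherwise the claim follows from $\|\hat x\|\le CB$.

Let $P=\mathbb E\hat P$, $Q=\mathbb E\hat Q$ and $\|v\|_P^2=v^TPv$. Both $P$ and $Q$ dominate $I$. We show that each of four events has probability at least $0.98$.

*(i) The point $\theta_\star$ is feasible in (6).* This follows from $\mathbb ER_i(\theta_\star)^2\le CB^2$ and Markov's inequality, for large enough $C_1$.

*(ii) We have $\frac12P\preceq\hat P\preceq\frac32P$, and likewise for $Q$.* Indeed, $\mathbb E\|\hat P-P\|_F^2$ and $\mathbb E\|\hat Q-Q\|_F^2$ are at most $CN^2/m$.

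*(iii) We have $\|P^{-1/2}\hat M(\theta_\star)Q^{-1/2}\|\le CB\sqrt{N\kappa/m}$.* The matrices $Z_i=P^{-1/2}M_i(\theta_\star)Q^{-1/2}$ are centered by (2), and have norm at most $CBN^{3/2}$. For any $v$, Lemma 3.1 gives
$$\frac1m\sum_i\mathbb E\|M_i(\theta_\star)^Tv\|^2\le\frac{CN}m\sum_i\mathbb E\big[R_i(\theta_\star)^2\langle v,\Psi_i\rangle^2\big]+CNB^2\|v\|^2\le CNB^2\|v\|_P^2.$$
The same argument applies on the other side, with $\Phi$ and $Q$. Now apply Theorem 3.3 with $\sigma^2=CmNB^2$. Its linear term is dominated because $m\ge N^2\kappa$.

*(iv) With $\mathcal D=\frac1m\sum_i(\mathcal B_i-\mathbb E\mathcal B_i)$, we have $\|P^{-1/2}\mathcal DP^{-1/2}\|\le CN\sqrt{\kappa/m}$.* Use (7), $|\rho|\le CN$, and Lemma 3.1 with $X=\rho$. As in (iii), Theorem 3.3 applies, now with $b=CN^2$ and $\sigma^2=CmN^2$.

Assume all four events. Put $\Delta=\hat x-x_\star$, $\delta=\hat\theta-\theta_\star$ and $v=\Omega\Delta$. Theorem 3.1 gives
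$$\Delta^TH\Delta=v^T\big(\hat M(\hat\theta)-\hat M(\theta_\star)\big)w-v^T\mathcal D\delta.$$
By (i), (ii) and optimality, $\hat M(\hat\theta)$ also obeys the bound in (iii), with a larger $C$. Hence
$$\Delta^TH\Delta\le C\|v\|_P\Big(\|w\|_Q\,B\sqrt{N\kappa/m}+\|\delta\|_P\,N\sqrt{\kappa/m}\Big).$$

It remains to bound the three norms. Feasibility of both points and (ii) give $\|\delta\|_P\le CB$. Since $\mathbb E\rho^2\le CN$, we have $\|w\|_Q^2\le CN$. Finally, $\langle v,\Psi\rangle=\langle a,\Delta\rangle+\sum_j\langle a_j,\Delta_j\rangle\epsilon_j$, so
$$\|v\|_P^2\le2\Delta^TH\Delta+C\|\Delta\|^2\le C\mu^{-1}\Delta^TH\Delta.$$
Thus $\Delta^TH\Delta\le CN^2B^2\kappa/(\mu m)$, and the theorem follows. ∎

### C. Relation to $\ell$-tuple mSGD

In the model of [1], the column $V=\emptyset$ of $\Omega^TM(\Omega x)$ has $b$th block
$$\frac{1_{b\in S}}p\,a_b\Big(\langle a_b,x_b\rangle+\frac1p\sum_{j\in S-b}\langle a_j,x_j\rangle-y\Big).$$
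This is exactly $h_\ell(x)$, and taking means in (4) recovers the main theorem of [1]. Forming this column requires $\Omega$, that is, the missingness law. The other columns of $M$ remove that requirement.

Theorem 3.2 has the same powers of $N$, $B$ and $\mu$ as the bound in [1], and it needs only one mask. We do not claim a better dependence on $p$ when $p$ is known.

## IV. Lower bounds

We use an information percolation theorem of Abbe and Boix-Adserà, specialized to Gaussian noise.

**Theorem 4.1** ([15], Theorem 3.6 and Section 4.4). *Put independent uniform signs $X_u$ on the vertices of a finite graph. For each edge $e=uv$, observe $Z_e=\sqrt{\lambda_e}X_uX_v+\mathcal N(0,1)$ independently, where $\lambda_e\le1/2$. Then $\mathbb E\big[\mathbb E[X_uX_v\mid Z]^2\big]$ is at most the probability that $u$ and $v$ are connected when edges are opened independently with probabilities $2\lambda_e$.*

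Both lower bounds take $\ell=1$ and a single mask.

**Theorem 4.2.** *In each setting below, for all large $N$, every estimator suffers the stated error with probability at least $1/3$ on some system satisfying Definition 3.1.*

1. *Fix $\eta>0$. Take $N+1$ tuples, $d=1$, $B=2$, $\mu\ge1/(15\log m)$ and $N^2\le m\le e^{\sqrt N}$, with $r,W$ depending only on $\eta$. The error is $\|\hat x-x_\star\|^2\ge N^{2-\eta}/(16m)$.*

2. *Take $N$ a perfect square, $d=N$, $r=3$, $W=8$, $B=1$, $\mu\ge1/2$ and $m=\lfloor e^{c_1N}\rfloor$, with $c_1>0$ absolute. The error is $\|\hat x-x_\star\|\ge1$.*

Thus Theorem 3.2 cannot hold with a smaller power of $N$, or with a constant subexponential in $d$.

*Proof of part 1.* Fix an integer $q\ge\max(2,1/\eta)$. Put $\lambda=N^{-1/q}$ and $c=\sqrt{\lambda/(mN)}$. Draw independent uniform signs $s$ and $h_{j,t}$, for $j\in[N]$ and $1\le t\le2q$, and set $h_{j,0}=s$. Given these signs, rows are independent.

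*The system.* Entry $a_0$ is a uniform sign and is always observed. Each tuple $j\in[N]$ carries a label $\tau_j\in\{\pm1\}^{\{0,\dots,2q\}}$. Independently over $j$, with probability $1/2$ the tuple is missing and $\tau_j=h_j$. Otherwise it is observed and $\tau_j$ is uniform.

Given the labels, the tuples are masked independently, with odds $2^{2q+1}$ if $\tau_j=h_j$ and zero otherwise. Indicator features of the label therefore give $r,W$ depending only on $q$. To meet the condition $\pi>0$, replace zero odds by a tiny positive number. This changes the law of the data arbitrarily little.

Put $\sigma_{j,t}=\tau_{j,t}h_{j,t}$, $\Sigma_t=\sum_j\sigma_{j,t}$ for $t\le2q$, and $\Sigma_{2q+1}=N/2$. With independent standard normal $g_j$, define
$$a_j=g_j+a_0cs\,\nu_j,\qquad \nu_j=\sum_{t=1}^q\sigma_{j,2t}(\Sigma_{2t-1}-\Sigma_{2t+1})-\tfrac N2\sigma_{j,0},$$
$$x_\star=\big(scN^{3/2}/4,\ N^{-1/2},\dots,N^{-1/2}\big).$$

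Since $|\nu_j|\le3qN$, each row is within $o(1)$ of $(a_0,g)$. The matrix with rows $(a_0,g)$ has least singular value at least $\sqrt m-O(\sqrt N)$ with probability $1-o(1)$ ([16], Theorem 4.6.1). All entries are at most $3\sqrt{\log m}$ in absolute value with probability $1-o(1)$. Dividing the system by $3\sqrt{\log m}$ then puts it in the stated class.

*Reduction to a graph.* Let $m_0$ count the missing tuples of a row, and put $X_t=\sum_{j\in S\cap[N]}\sigma_{j,t}$. Then $\Sigma_t=m_0+X_t$ for $t\le 2q$, and each missing tuple has $\nu_j=X_1+m_0-N$. Hence
$$\sqrt N\,y-\sum_{j\in S\cap[N]}a_j=\sum_{j\notin S}g_j+a_0cs\big[m_0X_1+(m_0-N/2)^2\big].\tag{10}$$

Condition on all values of $a_0$, the masks, and the observed labels. These are independent of the hidden signs.

Form a graph with vertices $(j,t)$ in layers $t=1,\dots,2q$. Give $(j,t)$ the sign $sh_{j,t}$ for odd $t$ and $h_{j,t}$ for even $t$. Join consecutive layers completely, and call these edges *internal*. Add a source with sign $1$, joined to layer $1$. Add a sink with sign $s$, joined to layer $2q$ and to the source. Let $\vartheta_e$ be the product of the signs on $e$, multiplied by $\sqrt N$ if $e$ is not internal.

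Subtract the known term $-a_0cN\tau_{j,0}/2$ from each observed $a_j$, and divide (10) by $\sqrt{m_0}$. The data become $c\mathcal X\vartheta$ plus standard Gaussian noise. The known matrix $\mathcal X$ is block diagonal, with one block for each $j$ and one for (10). Each block has $m$ independent rows. Writing $D_j=1_{j\in S}$, their entries are as follows.

- In block $j$: $\pm a_0D_jD_b\,\tau_{j,2t}\tau_{b,2t\pm1}$ and $a_0D_j\tau_{j,2q}(m_0-N/2)/\sqrt N$.
- In the last block: $a_0\sqrt{m_0/N}\,D_b\tau_{b,1}$ and $a_0(m_0-N/2)^2/\sqrt{m_0N}$.

By Hoeffding's inequality, with probability $1-o(1)$ no row has $|m_0-N/2|>N^{3/4}$. Replace any such row of $\mathcal X$ by zero. Rows then have squared norm at most $5qN$. Their entries have mean square at most one and are orthogonal, since they contain distinct monomials in the labels. Applying Theorem 3.3 to the centered outer products in each block gives $\|\mathcal X\|^2\le2m$ with probability $1-o(1)$.

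On these events, the data can be simulated from $Z=c\sqrt{2m}\,\vartheta+\mathcal N(0,I)$. One outputs $\mathcal XZ/\sqrt{2m}$ plus independent noise with covariance $I-\mathcal X\mathcal X^T/(2m)$.

*Percolation.* Multiplying all vertex signs by one independent uniform sign leaves $Z$ unchanged, so Theorem 4.1 applies. Here $\lambda_e=2\lambda/N$ on internal edges and $\lambda_e=2\lambda$ on the rest.

An open path from source to sink either is the direct edge or contains $2q-1$ consecutive internal edges starting in layer $1$. Its probability is therefore at most
$$4\lambda+N(8\lambda)^{2q-1}=o(1).$$
So no estimator guesses $s$ with probability above $1/2+o(1)$. A wrong sign in the first coordinate costs squared error at least $c^2N^3/16=N^{2-1/q}/(16m)$. Averaging over the random system proves part 1.

*Proof of part 2.* Let $x_\star=s\mathbf 1/\sqrt N$ with a uniform sign $s$. In each row, draw a uniform sign $y$. Then draw $a$ uniformly among sign vectors with sum $sy\sqrt N$. Since $\mathbb Eaa^T=I$, we have $\mathbb E\|H-I\|_F^2\le N^2/m$, and so $\mu\ge1/2$ with probability $1-o(1)$.

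The row has $N_\pm=(N\pm sy\sqrt N)/2$ entries of each sign. Draw independent Poisson variables $k_\pm$ of mean $N/4$, conditioned on $k_\pm\le N_\pm$. Reveal uniformly chosen sets of $k_+$ positive and $k_-$ negative entries. Then $\pi(S)\propto\prod_\pm(N/4)^{k_\pm}(N_\pm-k_\pm)!$, so
$$o_j(S)=2+\frac4N+\frac{2s\,a_jy}{\sqrt N}-\frac{4k_{a_j}}N.$$
Definition 3.1 holds with $\phi_j=(1,a_jy,k_{a_j}/N)/\sqrt3$ and $W=8$.

Given $y$ and $k_\pm$, the masked row is a uniform arrangement that does not depend on $s$. By the Poisson tail bound, $(k_+,k_-)$ is within total variation $e^{-c_2N}$ of an unconditioned Poisson pair, for an absolute $c_2>0$. Take $c_1<c_2$. The two data laws are then at distance $o(1)$, while the two solutions are at distance two. ∎

## V. Application – *Sensor Outages*

The glucose monitoring data in [1] motivate tuples that are ordered in time. Let $D_j=1_{j\in S}$ and consider
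$$\pi(S)\ \propto\ \prod_{j\in S}\chi_j(a_j,y)\ \prod_{j<N}\beta_j(D_j,D_{j+1}),$$
with unknown positive functions $\chi_j$ and $\beta_j$. The factors $\beta_j$ create bursts of random length, and the factors $\chi_j$ make loss depend on the lost value.

Suppose each $\chi_j$ is constant on $b$ known bins. Take as features the indicators of the bin together with $(D_{j-1},D_{j+1})$. Then Definition 3.1 holds with $d=3$, $r=4b$, and $W$ equal to $2\sqrt b$ times the largest odds.

A device whose chance of transmitting depends on its previous transmission also has $d=3$. More generally, the odds are local whenever $\log\pi(S)$ is, up to normalization, a sum over cliques of functions of $y$ and of what $S$ reveals in the clique.

The definition excludes hard thresholds, for which the odds are infinite. It also excludes odds that depend on the value of a different tuple that is itself missing. We have not run numerical experiments.

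## VI. Conclusions

We extended the unbiased gradient of [1] from independent tuples with a known probability to unknown local outage laws, including bursts and dependence on the lost values. This gives a streaming method with an $O(1/k)$ rate. It also gives an estimator for a single incomplete matrix whose power of $N$ and exponential dependence on the window size cannot be improved. Whether a streaming first-order method can replace $N^3$ by $N^2$ remains open, as does the best dependence on $W$.
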